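\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{How many leaders gather a crowd? Approximate reachability for mean-field affine control systems with isotropic kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a continuum of followers in $\R^d$, $d\ge2$, dragged by finitely many leaders through terms $G(x-Y_k)\dot Y_k$. It asks how many leaders are needed to bring the crowd arbitrarily close to a point mass. The kernel $G$ is smooth and isotropic, decays at least like a power, and has eigenvalues less than one away from the origin. The initial crowd has a compactly supported density, and the speed of the leaders is not bounded.

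If $G$ is not divergence free, we prove that two leaders approximately reach every compactly supported distribution in arbitrarily short time. Suppose next that the followers do not interact with each other, or that $G(0)\neq I$. Then one leader is constrained by a weighted volume, even for a compressible kernel. Outside an explicit family of degenerate kernels, this is its only constraint in short time. The number of leaders needed to gather the crowd is then one, two or infinite, according to an explicit criterion.
\end{abstract}

\section{Introduction}

Steering a large population through a few of its members is a recurring theme in the study of multi-agent systems \cite{ABCK,FPR}. Zoppello \cite{Z} considered a version in which the followers respond to the \emph{velocity} of the leaders, as passive particles do in a viscous fluid, and studied its mean-field and kinetic limits. The model cost in that work is the mean square distance of the crowd from a point. Its closing discussion suggests that controllability may call for a number of leaders proportional to the number of followers, and that a fixed number can only be expected to move the crowd towards the target.

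The controllability results available for such systems concern finitely many followers. In a Stokes fluid one active sphere controls one or two passive ones \cite{WIGM,SZAM,ZSM}; see \cite{Or} for an earlier planar problem. For singular forces depending on the positions, one particle controls any finite number of others \cite{MNR}. A continuum can be treated through control on groups of diffeomorphisms \cite{AS}, provided that the closure of the relevant Lie algebra can be identified. Agrachev and Kazandjian \cite{AK} recently did so for $\dot x=f(x)+u$ on the tori of dimension two and three, with $f$ a divergence free trigonometric polynomial. We know of no description of the reachable set for the mean-field system of \cite{Z}.

Our purpose is to give such a description for isotropic kernels, and to deduce how many leaders are needed to gather the crowd at a point. We work in any dimension $d\geq2$, with a smooth decaying kernel $G$ such that $I-G(z)$ is positive definite for $z\ne0$. No analyticity or genericity is required, so compactly supported kernels are included. The initial crowd has a compactly supported density, reachability is approximate, and the controls have no a priori bound.

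One might guess that the only obstacle to gathering is a divergence free kernel. The answer turns out to depend on which of two situations we are in.

The first is that of a single leader. Isotropy forces its motion to preserve a weighted volume $w(x-Y)\,dx$. The weight itself is not new: it is the expression found by Batchelor \cite{Ba} for the pair distribution of unequal sedimenting spheres. Our main result is the converse statement. Unless the kernel belongs to an explicit ``flat'' family, closed paths of the leader approximate every compactly supported flow preserving this volume (Theorem \ref{density}). If the followers do not interact, or if $G(0)\ne I$, this determines the short time reachable set (Theorem \ref{one}).

The second is that of two or more leaders. Here the invariant disappears for every kernel which is not divergence free, flat ones included, and all compactly supported distributions can be approached, whatever the bounded $C^1$ Lipschitz interaction among the followers (Theorem \ref{two}).

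Comparing the two situations gives the number of leaders (Corollary \ref{gather}). For instance, with non-interacting followers and $G(z)=e^{-|z|^2}I$, one leader gathers a planar crowd, while in dimension three or more exactly two are needed.

\section{The system and mathematical preliminaries}

Let $d\geq2$. The model of \cite{Z} with $m$ leaders and $N$ followers is
\[
\dot Y_k=u_k,\qquad \dot X_i=\frac1N\sum_{j=1}^NH(X_i-X_j)+\frac1m\sum_{k=1}^mG(X_i-Y_k)u_k ,
\]
where $G$ is the matrix whose columns are the fields $G^\ell$ of \cite{Z}. Its mean-field form is
\begin{equation}\label{mf}
\dot Y_k=u_k,\qquad
\partial_t\mu+\Div\Big[\Big(H*\mu+\frac1m\sum_{k=1}^mG(\cdot-Y_k)u_k\Big)\mu\Big]=0 .
\end{equation}
The controls are arbitrary $L^\infty$ functions of time. The following hypotheses are in force throughout.
\begin{itemize}
\item[(H)] $H\in C^1(\R^d,\R^d)$, and $H$ and $DH$ are bounded.
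\item[(G)] $G\in C^\infty(\R^d,\R^{d\times d})$ is not identically zero, and $G(Qz)=QG(z)Q^T$ for all $Q\in O(d)$. Moreover $|G(z)|+|DG(z)|\le C(1+|z|)^{-\sigma}$ for some $\sigma>0$, and $I-G(z)$ is positive definite for $z\neq0$.
\end{itemize}
Write $z=r\omega$ with $|\omega|=1$. By isotropy
\[
G(z)=a(r)\,\omega\otimes\omega+b(r)(I-\omega\otimes\omega),
\]
where $a,b$ are smooth even functions, $a(0)=b(0)$, and $a,b<1$ for $r>0$. A direct computation gives
\begin{equation}\label{q}
\Div(Gu)=q(r)\,u\cdot\omega,\qquad q:=a'+(d-1)\frac{a-b}{r}.
\end{equation}
Thus $G$ is divergence free exactly when $q\equiv0$.

Let $\mathcal P_c$ be the set of compactly supported probability measures, with the Wasserstein distance $\mathcal W_1$. For $(Y^0,\mu^0)\in\R^{dm}\times\mathcal P_c$, the standard theory for Lipschitz kernels gives a unique solution of \eqref{mf}, and $\mu(t)$ is the push-forward of $\mu^0$ by the flow of the velocity field.

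\begin{definition}
A pair $(Y,\nu)\in\R^{dm}\times\mathcal P_c$ belongs to $\mathcal R_m(Y^0,\mu^0)$ if there are times $T_n\to0$ and solutions $(Y^n,\mu^n)$ starting from $(Y^0,\mu^0)$ such that $Y^n(T_n)\to Y$ and $\mathcal W_1(\mu^n(T_n),\nu)\to0$.
\end{definition}

This set is closed in $\R^{dm}\times\mathcal P_c$. If $H=0$, time can be reparametrized, so it is also the closure of the set reached in free time with $|u_k|\le1$.

\subsection{Mathematical preliminaries}

A \emph{volume} on an open set $O$ is a measure $\n$ with smooth positive density. We write $\X(O)$ for the smooth vector fields with compact support in $O$, and $\X_\n(O)$ for those whose divergence with respect to $\n$ vanishes. Since $d\ge2$, the latter span every tangent space. Hence, if $O$ is connected, the group generated by their flows is transitive on $O$. It is also transitive on tuples of distinct points, because removing finitely many points leaves $O$ connected.

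The \emph{end-point map} of a Lipschitz path $Y:[0,1]\to\R^{dm}$ is the time one flow of $\dot x=\frac1m\sum_kG(x-Y_k)\dot Y_k$. By (G), it is a diffeomorphism $\Psi$ with $\Psi(x)-x$ bounded and $D\Psi(x)\to I$ at infinity. The end-point maps of closed paths based at $Y$ form a group $\mathcal G_Y$.

Call a map defined on an open set \emph{attainable} if, on each compact subset, it is a uniform limit of elements of $\mathcal G_Y$. Let $\h_Y$ be the set of smooth vector fields $X$ on $\R^d$ whose local flow $e^{tX}$ is attainable for every $t\in\R$. The next lemma is standard in control on diffeomorphism groups; compare \cite{AG,AK,AS}.

\begin{lemma}\label{lie}
The set $\h_Y$ is a Lie algebra. It contains every smooth field which is a locally uniform limit of its elements, and it is invariant under the flows of its compactly supported elements. If $\Psi$ is a diffeomorphism with $\Psi\mathcal G_Y\Psi^{-1}=\mathcal G_{Y'}$, for instance the end-point map of a path from $Y$ to $Y'$, then $\Psi_*\h_Y=\h_{Y'}$.
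\end{lemma}
\begin{proof}
Compositions and locally uniform limits of attainable maps are attainable. The product formulas for $e^{t(X+X')}$ and $e^{t[X,X']}$ converge locally uniformly on the domains of these flows, so $\h_Y$ is a Lie algebra. If $X_n\to X$ locally uniformly, the flows converge by Gronwall's lemma, in which only the local Lipschitz constant of $X$ is needed. The invariance statements follow from $e^{t\Psi_*X}=\Psi e^{tX}\Psi^{-1}$.
\end{proof}

\noindent The interaction among followers is negligible during a fast motion.

\begin{lemma}\label{fast}
If a given path with end-point map $\Psi$ is traversed in time $\tau$, the resulting flow map of \eqref{mf} is within $C\tau$ of $\Psi$, uniformly on $\R^d$ and in the initial measure. Consequently, if the path joins $Y^0$ to $Y$ and $\Phi$ is a finite composition of flows of compactly supported fields of $\h_Y$, then $(Y,(\Phi\circ\Psi)_\sharp\mu^0)\in\mathcal R_m(Y^0,\mu^0)$.
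\end{lemma}
\begin{proof}
After rescaling time to $[0,1]$, the interaction term is bounded by $\tau\|H\|_\infty$, and Gronwall's lemma applies. For the second statement, approximate $\Phi$ by elements of $\mathcal G_Y$ on $\supp\Psi_\sharp\mu^0$.
\end{proof}

\noindent We use two published results on the unit cube with Lebesgue measure $\lambda$. A measure on the product of two cubes is \emph{doubly stochastic} if both its marginals equal $\lambda$.
\begin{itemize}
\item (Ryff \cite{Ry}, with doubly stochastic operators written as measures.) Let $f,g\geq0$ be integrable, with $\int f=\int g$ and $\int(g-c)_+\le\int(f-c)_+$ for all $c>0$. Then there is a doubly stochastic $\pi$ such that $\int f(x)\phi(y)\,d\pi=\int g\phi\,d\lambda$ for all bounded measurable $\phi$.
\item (Brenier and Gangbo \cite{BG}.) For $d\ge2$, every doubly stochastic measure is a narrow limit of measures $(\mathrm{id},\Phi_n)_\sharp\lambda$, where $\Phi_n$ is the time one flow of a smooth, time dependent, divergence free field compactly supported in the open cube.
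\end{itemize}

\begin{lemma}\label{rearr}
Let $O=\{r_0<|z|<r_1\}$ with $0\le r_0<r_1<\infty$, and let $\n$ be a finite radial volume on $O$. Let $f,g\in L^1(\n)$ be nonnegative, with equal integrals and $\int(g-c)_+d\n\le\int(f-c)_+d\n$ for all $c>0$. Then $(\Phi_n)_\sharp(f\n)\to g\n$ narrowly, for suitable finite compositions $\Phi_n$ of flows of fields in $\X_\n(O)$.
\end{lemma}
\begin{proof}
In spherical coordinates $\n$ is a product measure. Replacing each coordinate by a normalized primitive of its weight gives a diffeomorphism from an open subset of $O$ of full measure onto the open cube, which carries $\n$ to a multiple of $\lambda$. Apply the two results above. Since all marginals equal $\lambda$, approximation of $f$ and then of $\phi$ in $L^1$ by continuous functions gives $\int f\,\phi\circ\Phi_n\,d\lambda\to\int g\phi\,d\lambda$ for bounded measurable $\phi$. Finally, a time dependent flow is a uniform limit of flows of fields that are piecewise constant in time.
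\end{proof}

\section{A single leader}

In this section $m=1$. In the frame of the leader, $z=x-Y$, the controlled part of the dynamics is
\[
\dot z=-V_u(z),\qquad V_u:=(I-G)u .
\]
Put $M=\R^d$ if $G(0)\ne I$, and $M=\R^d\setminus\{0\}$ if $G(0)=I$. Let $\Gamma$ be the group generated by $O(d)$ and the flows of the $V_u$. It preserves $M$, and it is transitive on $M$ because the $V_u$ span every tangent space there.

\subsection{The invariant volume and the flat kernels}

Define Batchelor's weight and the associated measure by
\begin{equation}\label{w}
w(r):=\frac1{1-a(r)}\exp\Big(-(d-1)\int_r^\infty\frac{a(t)-b(t)}{1-a(t)}\,\frac{dt}{t}\Big),\qquad \m:=w(|z|)\,dz .
\end{equation}
We have $w\to1$ at infinity and $(1-a)(\log w)'=q$. Hence $w\equiv1$ if and only if $q\equiv0$. Also $\nabla\log w=(I-G)^{-1}(\Div G^\ell)_{\ell}$. So $\m$ is a volume on $M$, and $\nabla\log w$ is bounded if $G(0)\neq I$.

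For an absolutely continuous $\mu^0\in\mathcal P_c$, write $\mu^0(Y^0+\cdot)=\rho_0\m$. Let $\rho_0^*$ be the decreasing rearrangement of $\rho_0$ with respect to $\m$, and set
\[
\Lambda(v):=\sup\{\mu^0(Y^0+S):\ \m(S)\le v\}=\int_0^v\rho_0^*,\qquad v\in[0,\infty].
\]
This function is continuous and $\Lambda(0)=0$. Our negative results for one leader require one more assumption.
\begin{itemize}
\item[(A)] At least one of the following holds: $H=0$, $G(0)\neq I$, $q\equiv0$.
\end{itemize}

\begin{proposition}\label{liouville}
The group $\Gamma$ preserves $\m$. Under (A) there is $C=C(H,G)$, equal to $0$ if $H=0$, such that for every control and every Borel set $S$
\[
\mu(t)(Y(t)+S)\le\Lambda\big(e^{Ct}\m(S)\big).
\]
\end{proposition}
\begin{proof}
By \eqref{q}, $\Div(wV_u)=\big((1-a)w'-qw\big)u\cdot\omega=0$ on $M$. This proves the first statement and the case $H=0$. In the other two cases $\m$ is a volume on all of $\R^d$, and the $\m$-divergence of the interaction term is bounded by $C=\|\Div H\|_\infty+\|H\|_\infty\|\nabla\log w\|_\infty$. So the preimage of $S$ under the flow in the leader's frame has measure at most $e^{Ct}\m(S)$.
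\end{proof}

We now compute the first brackets. Set
\[
\partial_s=(1-a)\partial_r,\qquad \kappa=\frac{1-b}r>0,\qquad \ell_u=u\cdot\omega,\qquad Z_u=r(u-\ell_u\omega),
\]
so that $V_u=\ell_u\partial_s+\kappa Z_u$. In polar coordinates $Z_u$ is the gradient of $\ell_u$ on the unit sphere, and it commutes with $\partial_s$. Let
\[
R_{uv}(z)=(u\cdot z)v-(v\cdot z)u=\ell_uZ_v-\ell_vZ_u .
\]
From $Z_u\ell_v=Z_v\ell_u$ and $[Z_u,Z_v]=R_{uv}$ we get
\begin{equation}\label{K}
[V_u,V_v]=K\,R_{uv},\qquad K:=\partial_s\kappa+\kappa^2=\frac{(1-b)(a-b)-(1-a)rb'}{r^2}.
\end{equation}
For the Stokeslet this bracket appears in \cite{ZSM}. The function $K$ is smooth and even in $r$, hence smooth on $\R^d$, and it tends to $0$ at infinity. We call $G$ \emph{flat} if $K\equiv0$.

\begin{lemma}\label{flat}
Put $\varphi=rb/(1-b)$.
\begin{itemize}
\item[(i)] $G$ is flat if and only if $\varphi'=a/(1-a)$ for $r>0$.
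\item[(ii)] If $G$ is flat, then $G(0)\ne I$ and $q\not\equiv0$.
\item[(iii)] $G$ and $G/2$ are not both flat.
\end{itemize}
\end{lemma}
\begin{proof}
The equation $K=0$ reads $\partial_s(1/\kappa)=1$, and $1/\kappa=r+\varphi$. This is (i).

In the flat case the positive function $r+\varphi$ has derivative $1/(1-a)$. This derivative must therefore be integrable at $0$, so $a(0)<1$. Formula \eqref{w} becomes $w=(1+\varphi')(1+\varphi/r)^{d-1}$. If $w\equiv1$, then $(r+\varphi)^d=r^d$, so $\varphi=0$ and $G=0$. This proves (ii).

The kernel $tG$ is flat if and only if $a-b-rb'=t\big(b(a-b)-rab'\big)$. If this holds for two values of $t$, then $rb'=a-b$ and $(a-b)^2=0$. So $G$ is constant, hence zero.
\end{proof}

\begin{remark}
Flat kernels exist: by (i), every nonzero $\varphi\in C_c^\infty(0,\infty)$ with $\varphi'>-1$ defines one. For them the $V_u$ commute, so every closed path of a single leader has the identity as its end-point map.
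\end{remark}

\subsection{The flows generated by closed paths}

Assume in this subsection that $G$ is not flat. Let $\g$ consist of the fields of $\h_0$ whose $\m$-divergence vanishes on $M$.

The elements of $\mathcal G_0$ are the flows of $-V_{u(t)}$ with $\int u\,dt=0$, so $\Gamma$ normalizes $\mathcal G_0$. By Lemma \ref{lie}, $\g$ is a $\Gamma$-invariant Lie algebra, closed among smooth fields under locally uniform convergence. Taking difference quotients gives $[V_u,\g]\subset\g$. Commutators of flows of $V_u$ and $V_v$ lie in $\mathcal G_0$, so $KR_{uv}\in\g$.

Introduce the smooth fields
\[
E_u:=\frac{\partial_sK}{d-1}Z_u=\frac{(1-a)K'}{(d-1)r}\big(r^2u-(u\cdot z)z\big)
\]
and the nonempty open set $U:=\{K\ne0,\ \nabla K\ne0\}\subset\R^d\setminus\{0\}$. For $p\in U$, the vectors $E_u(p)$ fill the hyperplane $\ker\dd K(p)$.

\begin{lemma}\label{mult}
If $F\in C^\infty(\R)$ and $F(0)=0$, then $W^F_u:=F(K)V_u+F'(K)E_u\in\g$.
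\end{lemma}
\begin{proof}
For a smooth radial $\psi$ put $W_{\psi,u}=\psi V_u+\frac{\partial_s\psi}{d-1}Z_u$. By equivariance under rotations, $[W_{\psi,e_j},R_{e_ju}]=W_{\psi,u-u_je_j}$. Since $\sum_j\omega_jR_{e_ju}=Z_u$, we obtain
\[
\sum_{j=1}^d[W_{\psi,e_j},KR_{e_ju}]=(d-1)KW_{\psi,u}+\psi(\partial_sK)Z_u=(d-1)W_{K\psi,u}.
\]
Starting from $W_{1,u}=V_u$, induction gives $W_{K^n,u}\in\g$ for $n\ge1$. This proves the lemma for polynomials. The general case follows by $C^1$ approximation on a compact interval containing the range of $K$.
\end{proof}

\noindent We shall use these fields through the identity
\begin{equation}\label{br}
[X,W_u^F]=F''(K)(XK)E_u+F'(K)\big((XK)V_u+[X,E_u]\big)+F(K)[X,V_u].
\end{equation}
For $p\in M$ let $\mathcal K_p:=\{K\circ\gamma:\ \gamma\in\Gamma,\ \gamma(p)\in U\}$.

\begin{lemma}\label{sep}
Let $p\in M$.
\begin{itemize}
\item[(i)] The covectors $\dd k(p)$, $k\in\mathcal K_p$, span the cotangent space and take infinitely many directions.
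\item[(ii)] For every $y\in\R^d\setminus\{p\}$ there is $k\in\mathcal K_p$ with $k(y)\neq k(p)$.
\end{itemize}
\end{lemma}
\begin{proof}
Both statements are invariant under $\Gamma$, so we may place $p$ anywhere in $M$.

(i) Take $p\in U$ and $u\perp p$. For small $t$ the function $k_t=K\circ e^{tV_u}$ is in $\mathcal K_p$, and $\nabla k_0(p)$ is a nonzero multiple of $p$. Moreover
\[
\partial_t|_{t=0}\nabla k_t(p)=\nabla(\ell_u\partial_sK)(p)=\partial_sK(p)\,u/|p| .
\]
Both claims follow.

(ii) Suppose that $K(\gamma y)=K(\gamma p)$ whenever $\gamma p\in U$, and write $(p',y')$ for any such pair $(\gamma p,\gamma y)$. Differentiating along all the $V_u$ shows that $y'\ne0$ and
\[
\partial_sK(y')\,\omega(y')=\partial_sK(p')\,\omega(p')\neq0 .
\]
Hence $\omega(y')=\pm\omega(p')$. If the sign were negative, it would remain so for a short time along the flow of $V_u$, with $0\ne u\perp p'$. Differentiating once more would give $\kappa(y')u=-\kappa(p')u$, which contradicts $\kappa>0$. So $p'$ and $y'$ always lie on the same open ray.

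By Sard's theorem $K$ attains a regular value $c\neq0$. The set $\Sigma=\{K=c\}\subset U$ is a finite union of spheres. Place $p$ in $\Sigma$; then $y\in\Sigma$, on the same ray. The flow of $V_{\omega(p)}$ preserves the line $\R p$ and its order, and is transitive on the open ray of $p$. Use it to carry $p$ to the outermost sphere of $\Sigma$ if $|y|>|p|$, and to the innermost one otherwise. The image of $y$ can then no longer lie both in $\Sigma$ and on that ray, a contradiction.
\end{proof}

\noindent Next we shrink supports by taking commutators, a classical device for groups of diffeomorphisms.

\begin{lemma}\label{loc}
For every $p\in U$ and every open ball $B$ centred at $p$ there is $X\in\g\cap\X(B)$ with $XK(p)\ne0$.
\end{lemma}
\begin{proof}
We first describe one step. Let $X\in\g$ and $k\in\mathcal K_p$ satisfy $Xk(p)\neq0$, and let $\xi\in\ker\dd k(p)$ and $\eta>0$. Then there is $X'\in\g$ with
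\begin{equation}\label{step}
X'(p)=\xi,\qquad \supp X'\subset\supp X\cap\{|k-k(p)|\le\eta\}.
\end{equation}
Indeed, by $\Gamma$-invariance we may suppose that $k=K$ and $p\in U$. Choose $F$ supported in $[K(p)-\eta,K(p)+\eta]\setminus\{0\}$, with $F=F'=0$ and $F''=1$ at $K(p)$. By \eqref{br}, $X'=[X,W^F_u]$ takes the value $XK(p)E_u(p)$ at $p$, which equals $\xi$ for a suitable $u$.

Now let $k_1=K$. The set $\{|K-K(p)|\le|K(p)|/2\}\setminus B$ is compact. By Lemma \ref{sep}(ii) there are $k_2,\dots,k_n\in\mathcal K_p$ and $\eta>0$ such that
\[
\bigcap_{j=1}^n\{|k_j-k_j(p)|\le\eta\}\subset B .
\]
End the list with $k_{n+1}=K$. By Lemma \ref{sep}(i), after inserting further functions we may assume that consecutive covectors $\dd k_j(p)$ are not proportional. Start from $X=KV_p+E_p\in\g$, for which $XK(p)\ne0$. Applying \eqref{step} for $j=1,\dots,n$, with $k=k_j$ and $\xi\in\ker\dd k_j(p)\setminus\ker\dd k_{j+1}(p)$, gives the required field.
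\end{proof}

\begin{lemma}\label{ann}
Let $O\subset M$ be open, and let $\vartheta$ be a smooth one-form on $O$ such that $\int\vartheta(X)\,d\m=0$ for all $X\in\g\cap\X(O)$. If $d\ge3$, then $\dd\vartheta=0$. If $d=2$, then $\dd\vartheta=h\Omega$, where $\Omega=w\,\dd z_1\wedge\dd z_2$ and $h$ is locally constant.
\end{lemma}
\begin{proof}
Let $\Theta=\dd\vartheta$ if $d\ge3$. If $d=2$, define $h$ by $\dd\vartheta=h\Omega$ and let $\Theta=\dd h$. In both cases the degree of $\Theta$ is less than $d$. By Lemma \ref{sep}(i), it is enough to prove that $\dd k\wedge\Theta=0$ at $p$ for all $p\in O$ and $k\in\mathcal K_p$. Transporting $O$ and $\vartheta$ by an element of $\Gamma$, we may assume that $k=K$ and $p\in U$.

For $X_1,X_2\in\g\cap\X(O)$ we have
\begin{equation}\label{orth}
\int\dd\vartheta(X_1,X_2)\,d\m=\int\big(X_1\vartheta(X_2)-X_2\vartheta(X_1)-\vartheta([X_1,X_2])\big)d\m=0 .
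\end{equation}
Take a small ball $B\subset U\cap O$ centred at $p$, and $X$ as in Lemma \ref{loc}. With $F(t)=n^{-2}(1-\cos nt)$, formula \eqref{br} gives fields
\[
X_{n,u}:=[X,W_u^F]=\cos(nK)(XK)E_u+O(1/n)
\]
in $\g\cap\X(B)$. Since $\nabla K\ne0$ on $B$, the functions $\cos^2(nK)$ converge weakly to $1/2$ there.

Let $d\ge3$. Inserting $X_{n,u}$ and $X_{n,v}$ in \eqref{orth} and letting $n\to\infty$, we find
\[
\int(XK)^2\,\dd\vartheta(E_u,E_v)\,d\m=0 .
\]
So $\dd\vartheta(E_u,E_v)$ vanishes somewhere in $B$ and, as $B$ is arbitrary, at $p$. Thus $\dd\vartheta$ vanishes on $\ker\dd K(p)$, as required.

Let $d=2$. Choose $u$ with $E_u(p)\ne0$, so that $\iota_{E_u}\Omega=j\,\dd K$ near $p$, with $j$ smooth and nonvanishing. Put $W=W_u^{F}$, now with $F(t)=n^{-1}\sin nt$. Since $X$ and $W$ preserve $\Omega$,
\[
\iota_{[X,W]}\Omega=\dd P_n,\qquad P_n:=\Omega(W,X)=\cos(nK)\,j\,XK+O(1/n).
\]
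Formula \eqref{orth} for $[X,W]$ and $X_{n,u}$ gives
\[
0=\int h\,X_{n,u}P_n\,d\m=-\int P_n\,X_{n,u}h\,d\m\longrightarrow-\frac12\int(XK)^2j\,E_uh\,d\m .
\]
As before $E_uh(p)=0$, that is, $\dd K\wedge\dd h=0$ at $p$.
\end{proof}

\begin{theorem}\label{density}
If $m=1$ and $G$ is not flat, then $\X_\m(M)\subset\h_0$.
\end{theorem}
\begin{proof}
Fix $X_0\in\X_\m(M)$. Let $\Xi$ be a continuous linear functional on $C(\R^d,\R^d)$, that is, a compactly supported vector measure, which vanishes on $\g$. By the Hahn--Banach theorem and Lemma \ref{lie}, it suffices to show that $\langle\Xi,X_0\rangle=0$.

Let $O=\R^d$ if $M=\R^d$. Otherwise let $O=\{|z|>\varrho\}$, with $\varrho>0$ so small that $\supp X_0\subset O$. For a mollifier $\chi$ on $\R^d$ set
\[
\langle\Xi_\chi,X\rangle:=\int\chi(u)\,\big\langle\Xi,(e^{V_u})^*X\big\rangle\,du .
\]
This functional has compact support and vanishes on $\g$.

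If $\supp\chi$ is small and $X\in\X(O)$, only points $z$ in a fixed compact subset of $M$ contribute to the pairing with $\Xi$. For those $z$, the map $u\mapsto e^{V_u}(z)$ has invertible differential $I-G(z)$ at $0$, and it is a diffeomorphism on a fixed ball around $0$. Changing variable from $u$ to $e^{V_u}(z)$ shows that
\[
\langle\Xi_\chi,X\rangle=\int\vartheta(X)\,d\m\qquad\text{for }X\in\X(O),
\]
where $\vartheta$ is a smooth one-form on $O$ which vanishes for large $|z|$.

By Lemma \ref{ann}, $\vartheta$ is closed; for $d=2$ the constant $h$ is zero because it vanishes near infinity. It is also exact, since $O$ is simply connected for $d\ge3$, while for $d=2$ the period of $\vartheta$ on a large circle is zero. Hence $\langle\Xi_\chi,X_0\rangle=0$. Letting $\chi$ concentrate at $0$ concludes the proof.
\end{proof}

\subsection{The reachable set}

\begin{theorem}\label{one}
Let $G$ not be flat, and let $\mu^0\in\mathcal P_c$ be absolutely continuous. If $(Y,\nu)\in\R^d\times\mathcal P_c$ satisfies
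\begin{equation}\label{major}
\nu(Y+S)\le\Lambda(\m(S))\qquad\text{for all open }S\subset\R^d,
\end{equation}
then $(Y,\nu)\in\mathcal R_1(Y^0,\mu^0)$, and the approximating final measures can be taken with supports in a fixed ball. Under (A), condition \eqref{major} is also necessary.
\end{theorem}
\begin{proof}
Necessity follows from Proposition \ref{liouville}, the continuity of $\Lambda$, and the lower semicontinuity of the mass of open sets.

For sufficiency, first move the leader to $Y$, and take $Y$ as the origin. The end-point map sends $\mu^0$ to a compactly supported measure $f\m$, with $f$ equimeasurable with $\rho_0$. Fix a ball $B_R$ containing the supports of $f\m$ and $\nu$. By Theorem \ref{density} and Lemma \ref{fast}, it suffices to approach $\nu$ from $f\m$ by compositions of flows of $\X_\m(B_R\setminus\{0\})$.

By outer regularity, \eqref{major} holds for all Borel subsets of $\R^d\setminus\{0\}$. Hence $\nu=g\m+\theta\delta_0$ for some $g\ge0$ and $\theta\ge0$. For $c>0$ and $v=\m(\{g>c\})$ we have
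\begin{equation}\label{hlp}
\int(g-c)_+d\m\le\Lambda(v)-cv\le\int(f-c)_+d\m .
\end{equation}
If $\m(B_R)<\infty$, then \eqref{major} for small balls gives $\theta=0$, and Lemma \ref{rearr} concludes.

Suppose that $\m(B_R)=\infty$. All integrals below are with respect to $\m$. Let $\eta_\varepsilon=\int_{B_\varepsilon}f$, and choose $L_\varepsilon\in[0,\infty]$ with $\int(g-L_\varepsilon)_+=\min(\eta_\varepsilon,\int g)$. Put
\[
f_\varepsilon=f\,1_{\{|z|>\varepsilon\}},\qquad g_\varepsilon=\min(g,L_\varepsilon)\,1_{\{|z|>\varepsilon\}} .
\]
Passing to $f_\varepsilon$ lowers the right side of \eqref{hlp} by at most $\eta_\varepsilon$. Passing to $g_\varepsilon$ either lowers the left side by at least $\eta_\varepsilon$ or makes it zero. So $\int(g_\varepsilon-c)_+\le\int(f_\varepsilon-c)_+$ for all $c>0$, and $\theta_\varepsilon:=\int f_\varepsilon-\int g_\varepsilon\ge0$.

Choose a shell $S_\varepsilon=\{\varepsilon'<|z|<\varepsilon\}$, $\varepsilon'>0$, with $\m(S_\varepsilon)\ge\m(B_R\setminus B_\varepsilon)$. Set
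\[
\tilde g_\varepsilon=g_\varepsilon+c_\varepsilon1_{S_\varepsilon},\qquad c_\varepsilon=\theta_\varepsilon/\m(S_\varepsilon).
\]
Then $\int\tilde g_\varepsilon=\int f_\varepsilon$. The inequality $\int(\tilde g_\varepsilon-c)_+\le\int(f_\varepsilon-c)_+$ is already known for $c\ge c_\varepsilon$. For $c<c_\varepsilon$ it follows from
\[
\int\min(\tilde g_\varepsilon,c)\ge c\,\m(S_\varepsilon)\ge\int\min(f_\varepsilon,c).
\]
By Lemma \ref{rearr} on $\{\varepsilon'<|z|<R\}$, we can bring $f_\varepsilon\m$ arbitrarily close to $\tilde g_\varepsilon\m$, while the remaining mass $\eta_\varepsilon$ stays in $B_R$. As $\varepsilon\to0$ we have $\eta_\varepsilon\to0$, $g_\varepsilon\to g$ in $L^1(\m)$ and $\theta_\varepsilon\to\theta$. Thus $\tilde g_\varepsilon\m\to\nu$ narrowly.
\end{proof}

\subsection{The optimal control problem with cheap controls}

Let $\mathcal L(\mu)=\frac12\int|x-x^*|^2d\mu$ be the model cost of \cite{Z}. Fix $T>0$ and $Y^0$, and consider
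\[
\mathcal V_\epsilon(\mu^0):=\inf_{u\in L^\infty}\int_0^T\big(\mathcal L(\mu(t))+\epsilon|u(t)|^2\big)dt .
\]
The invariant volume does not prevent one leader from gathering a finite crowd. As a result, the mean-field limit and the limit $\epsilon\to0$ need not commute.

\begin{corollary}
Let $m=1$ and $H=0$, let $G$ not be flat, and suppose that $\m(B_1)<\infty$. Let $\mu^0\in\mathcal P_c$ be absolutely continuous, and let $\mu^0_N\to\mu^0$ be empirical measures supported in a fixed ball. Then $\lim_{\epsilon\to0}\mathcal V_\epsilon(\mu_N^0)=0$ for every $N$, whereas
\[
\lim_{\epsilon\to0}\lim_{N\to\infty}\mathcal V_\epsilon(\mu^0_N)=T\inf_{y\in\R^d}\int_0^\infty r\,\big[1-\Lambda\big(\m(B(y,r))\big)\big]dr>0 .
\]
\end{corollary}
\begin{proof}
For any $\mu\in\mathcal P_c$ we have $\lim_{\epsilon\to0}\mathcal V_\epsilon(\mu)=T\inf_\Psi\mathcal L(\Psi_\sharp\mu)$, where $\Psi$ ranges over the end-point maps of paths from $Y^0$. The lower bound is immediate. For the upper bound, traversing a path in time $\tau$ and then resting costs at most $T\mathcal L(\Psi_\sharp\mu)+C\tau+C\epsilon/\tau$.

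For an empirical measure, move the leader to $x^*$. By Theorem \ref{density} and transitivity on tuples, all atoms not already there can be brought arbitrarily close to it. So the infimum is zero.

For fixed $\epsilon$, comparison with $u=0$ restricts all the problems to a common $L^2$-bounded set of controls. The corresponding flows are uniformly Lipschitz and have uniformly bounded displacement. Hence $\mathcal V_\epsilon(\mu_N^0)\to\mathcal V_\epsilon(\mu^0)$.

Finally, $\mathcal L(\nu)=\int_0^\infty r[1-\nu(B(x^*,r))]dr$. Proposition \ref{liouville}, with $y=x^*-Y$, gives the stated lower bound. For each $y$ it is attained by the measure whose $\m$-density in the leader's frame is $\rho_0^*\big(\m(B(y,|z-y|))\big)$. This density has compact support and is equimeasurable with $\rho_0$, so Theorem \ref{one} applies. The infimum is positive because $w$ is locally integrable and bounded near infinity, whence
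\begin{equation}\label{small}
\sup_y\m(B(y,r))\to0\qquad\text{as }r\to0 .
\end{equation}
\end{proof}

\section{Two or more leaders}

Now let $m\ge2$. A leader at rest has no effect. Thus one leader moving alone acts through the kernel $G/m$, and two coincident leaders moving together act through $2G/m$. Both kernels satisfy (G). Our strategy is to produce two different volumes and apply the following lemma.

\begin{lemma}\label{twovol}
Let $\n_1$ be a volume on a connected open set $O_1$, and $\n_2$ a volume on an open set $O_2\subset O_1$, with $\n_2/\n_1$ not locally constant. If $\h_Y$ contains $\X_{\n_1}(O_1)$ and $\X_{\n_2}(O_2)$, then it contains $\X(O_1)$.
\end{lemma}
\begin{proof}
Near a point where $\log(\n_2/\n_1)$ has nonzero differential, choose centred coordinates $y$ whose first component is this function, up to a constant. Replacing $y_2$ by a primitive in $y_2$ of the density of $\n_1$, we obtain $\n_1=dy$ and $\n_2=Ce^{y_1}dy$.

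Let $B$ be a small coordinate ball and $\chi\in C_c^\infty(B)$. Then
\[
\partial_2\chi\,\partial_1-\partial_1\chi\,\partial_2\in\X_{\n_1}(B),\qquad
\partial_2\chi\,\partial_1-(\partial_1\chi+\chi)\,\partial_2\in\X_{\n_2}(B).
\]
Subtracting gives $\chi\partial_2\in\h_Y$. Every rotation of $B$ is the restriction of a flow of $\X_{\n_1}(O_1)$, as one sees by cutting off its generator radially. So Lemma \ref{lie} gives $\X(B)\subset\h_Y$. The group generated by the flows of $\X_{\n_1}(O_1)$ is transitive on $O_1$, and a partition of unity concludes.
\end{proof}

\noindent When $G/m$ is flat, the second volume will come from a pair of leaders in rigid rotation.

\begin{lemma}\label{rot}
Let $m\ge2$ and let $G/m$ be flat. Then there are $Y\in\R^{dm}$, $\gamma\in\mathcal G_Y$ and a point $x\ne(Y_1+Y_2)/2$ such that $\gamma(x)=x$ and $\det D\gamma(x)\ne1$.
\end{lemma}
\begin{proof}
In this proof $a,b,q,\varphi$ refer to $G/m$, and a subscript $i$ on these functions means evaluation at $r_i$. Let $Je_1=e_2$, $Je_2=-e_1$, and $Je_j=0$ for $j>2$. Given $r_1,r_2>0$, define $x\in\mathrm{span}(e_1,e_2)$ by $Jx=v_1e_1+v_2e_2$, where
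\[
v_1=\frac{r_2b_2}{1-a_1-b_2},\qquad v_2=-\frac{r_1b_1}{1-a_2-b_1}.
\]
The denominators are positive because $a,b<1/2$. Put $Y_i=x-r_ie_i$ for $i=1,2$. Then $x$ is not the midpoint of $Y_1$ and $Y_2$, and
\[
Jx=\tfrac1mG(x-Y_1)JY_1+\tfrac1mG(x-Y_2)JY_2 .
\]
Let these two leaders follow $e^{tJ}Y_i$ for $0\le t\le2\pi$, with the others at rest. By isotropy $e^{tJ}x$ is a trajectory, and by \eqref{q} the divergence of the velocity along it is the constant $q_1v_1+q_2v_2$. So the end-point map $\gamma$ fixes $x$, and
\[
\log\det D\gamma(x)=2\pi(q_1v_1+q_2v_2).
\]

Suppose that this vanishes for all $r_1,r_2>0$. Put $\psi=q/(1-a)$. By Lemma \ref{flat}(i),
\[
1-a_1-b_2=(1-a_1)(1-b_2)(1-\varphi_1'\varphi_2/r_2),
\]
so our supposition reads
\begin{equation}\label{feq}
\psi_1\varphi_2\Big(1-\varphi_2'\frac{\varphi_1}{r_1}\Big)=\psi_2\varphi_1\Big(1-\varphi_1'\frac{\varphi_2}{r_2}\Big).
\end{equation}
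The open set $P=\{r>0:\varphi(r)\ne0\}$ is nonempty, since $G\not\equiv0$. By \eqref{feq}, $\psi=0$ outside $P$.

Fix $r_1\in P$ and let $r_2\to\sup P$ within $P$. Then $\varphi_2'\to0$ and $\varphi_2/r_2\to0$, by smoothness if $\sup P<\infty$ and by the decay of $G$ otherwise. Hence $\psi_2/\varphi_2\to\psi_1/\varphi_1$. As $r_1$ is arbitrary, $\psi/\varphi$ is constant on $P$. This constant is not zero, because $q\not\equiv0$ by Lemma \ref{flat}(ii).

Equation \eqref{feq} now says that $r\varphi'/\varphi$ is constant on $P$. So on each component of $P$ the function $\varphi$ is a nonzero multiple of a power of $r$, which forces $P=(0,\infty)$. But then $\varphi/r=b/(1-b)$ is a nonzero multiple of a power which is bounded near $0$ and tends to $0$ at infinity. This is impossible.
\end{proof}

\begin{theorem}\label{two}
Let $m\ge2$, and let $\mu^0\in\mathcal P_c$ be absolutely continuous.
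\begin{itemize}
\item[(i)] If $q\not\equiv0$, then $\mathcal R_m(Y^0,\mu^0)=\R^{dm}\times\mathcal P_c$.
\item[(ii)] If $q\equiv0$, then $(Y,\nu)\in\mathcal R_m(Y^0,\mu^0)$ if and only if
\[
\nu(S)\le\sup\{\mu^0(S'):\ |S'|\le|S|\}\qquad\text{for all open }S,
\]
where $|\cdot|$ is Lebesgue measure.
\end{itemize}
\end{theorem}
\begin{proof}
(i) We claim that for every $Y$ there is a point $o$ with $\X(\R^d\setminus\{o\})\subset\h_Y$. By Lemma \ref{lie} it is enough to prove this for one $Y$.

Suppose first that $G/m$ is not flat. Its weight $w_1$ is smooth on $\R^d$, is not constant, and tends to $1$ at infinity. For $Y_1\ne Y_2$, the ratio of the volumes $\n_i=w_1(|x-Y_i|)\,dx$ is not constant, since otherwise $w_1(|\cdot|)$ would be periodic. By Theorem \ref{density}, $\h_Y$ contains both $\X_{\n_i}(\R^d)$, and Lemma \ref{twovol} proves the claim.

Suppose next that $G/m$ is flat. Then $2G/m$ is not, by Lemma \ref{flat}(iii); call its weight $w_2$. Take $Y,\gamma,x$ from Lemma \ref{rot}, and let $o=(Y_1+Y_2)/2$. Bring the first two leaders to $o$ with opposite velocities. Since $G$ is even, the end-point map $\Psi$ fixes $o$. Theorem \ref{density} for the coincident pair and Lemma \ref{lie} give
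\[
\X_{\n_1}(\R^d\setminus\{o\})\subset\h_Y,\qquad \n_1:=\Psi^*\big(w_2(|\cdot-o|)\,dx\big).
\]
Conjugating by $\gamma$, we also have $\X_{\n_2}(O_2)\subset\h_Y$, where $\n_2=\gamma^*\n_1$ and $O_2=\R^d\setminus\{o,\gamma^{-1}(o)\}$. The set $O_2$ is connected and contains $x$. The ratio $\n_2/\n_1$ tends to $1$ at infinity and equals $\det D\gamma(x)\ne1$ at $x$. Lemma \ref{twovol} proves the claim in this case too.

Now move the leaders to their final positions $Y$. The end-point map sends $\mu^0$ to an absolutely continuous $\mu\in\mathcal P_c$. By Lemma \ref{fast} and density, it suffices to approach from $\mu$ any measure $\nu=\sum_{j=1}^nc_j\delta_{y_j}$ by compositions of flows of $\X(B_R\setminus\{o\})$, where $B_R$ contains both supports.

By Vitali's covering theorem there are finitely many disjoint closed balls in $B_R\setminus\{o\}$, each of $\mu$-mass less than $\varepsilon$, with total mass greater than $1-\varepsilon$. Group them into $n$ classes of masses $c_j+O(n\varepsilon)$. By transitivity on tuples, some composition of flows $\Phi$ sends the centres of the $j$-th class to within $\varepsilon$ of $y_j$. Before applying $\Phi$, contract each ball towards its centre by a compactly supported field, so strongly that its final image lies within $2\varepsilon$ of $y_j$. All the mass stays in $B_R$, so the resulting measures tend to $\nu$ as $\varepsilon\to0$.

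(ii) The divergence of the velocity in \eqref{mf} is bounded by $\|\Div H\|_\infty$, so necessity follows as in Proposition \ref{liouville} and Theorem \ref{one}. The kernel $G/m$ has weight $1$ and is not flat, by Lemma \ref{flat}(ii). For sufficiency, move all the leaders to $Y$, which has a Lebesgue measure preserving end-point map. Then apply Theorem \ref{one} with $H=0$ to the first leader, and use Lemma \ref{fast}.
\end{proof}

\section{Comparison between one leader and several}

Fix $T>0$, a target $x^*$, initial positions of the leaders, and an absolutely continuous $\mu^0\in\mathcal P_c$. We say that $m$ leaders \emph{gather} the crowd if $\inf_u\mathcal W_1(\mu(T),\delta_{x^*})=0$.

\begin{corollary}\label{gather}
Let $w$ be given by \eqref{w}.
\begin{itemize}
\item[(a)] If $\int_0^1w\,r^{d-1}dr=\infty$, then one leader gathers the crowd.
\item[(b)] If this integral is finite and $q\not\equiv0$, then two leaders gather the crowd. Under (A), one leader does not.
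\item[(c)] If $q\equiv0$, then no finite number of leaders gathers the crowd.
\end{itemize}
\end{corollary}
\begin{proof}
Let $\bar\mu$ be the solution with the leaders at rest. Then $\bar\mu(T)$ is absolutely continuous. We apply our theorems with $H=0$ to this initial measure. In case (a) we have $G(0)=I$, so $G$ is not flat. Moreover $(x^*,\delta_{x^*})$ satisfies \eqref{major}, because every neighbourhood of the origin has infinite $\m$-measure. In case (b) we use Theorem \ref{two}(i). In either case some end-point map takes $\bar\mu(T)$ arbitrarily close to $\delta_{x^*}$. Let the leaders rest until time $T-\tau$ and then traverse the corresponding path. Letting $\tau\to0$ in Lemma \ref{fast} proves the positive statements.

For the negative statement in (b), Proposition \ref{liouville} and \eqref{small} give an $r>0$ such that $\mu(T)(B(x^*,r))\le1/2$ for every control. In case (c) the same argument applies, with Lebesgue measure, for every $m$.
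\end{proof}

The criterion in (a) depends only on the kernel near the leader, and it always fails if $G(0)\ne I$. Suppose instead that
\[
1-a=\alpha r^2+O(r^4),\qquad 1-b=\beta r^2+O(r^4),\qquad\alpha>0 .
\]
Then $w\,r^{d-1}$ is comparable near $0$ to $r^{-2+(d-1)\beta/\alpha}$. Hence, for $H=0$, one leader gathers the crowd if and only if
\[
(d-1)\beta\le\alpha .
\]
For the scalar kernels $e^{-|z|^2}I$ and $(1+|z|^2)^{-1}I$ we have $\alpha=\beta$. So one leader suffices in the plane, and exactly two are needed for $d\ge3$. If either kernel is multiplied by a constant in $(0,1)$, two are needed in the plane as well.

\section{Conclusions}

For isotropic kernels satisfying (G) and leaders of unrestricted speed, approximate control of the mean-field system of \cite{Z} does not require a growing number of leaders. Two leaders approach in short time the same follower distributions as any larger finite number. The real difference is between one leader and two. Under (A), a single leader with a non-flat kernel approaches exactly the distributions that are no more concentrated than the initial one, when concentration is measured by the volume \eqref{w}.

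The proofs give no estimate of the length of the paths. They do not cover singular kernels, or bounded speeds when $H\ne0$. The number of leaders needed for gathering remains undecided, between one and two, in a single case: $H\neq0$, $G(0)=I$, $q\not\equiv0$ and $\m(B_1)<\infty$. There the interaction among followers can have unbounded divergence with respect to $\m$.

\end{document}
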